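\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\ut}{\tilde{\mathbf{u}}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\boldsymbol{\zeta}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}

\title{Local SGD Steps Needed to Meet a Power Constraint in Over-the-Air Federated Learning: Tight Bounds for Lipschitz-Hessian and Analytic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning schemes such as ROAR-Fed, a client meets its power constraint by adapting its computation. It runs local stochastic gradient descent (SGD) until its averaged gradient fits in a ball whose radius $r$ is proportional to the channel gain. We determine, up to absolute constants, how many local steps this takes in the worst case when $r$ is small. The objective is non-convex with Lipschitz gradient and Hessian, the dimension is unrestricted, and any deterministic schedule of step sizes up to the inverse smoothness constant is allowed. If the gradient noise has a bounded $q$-th moment, $2\le q\le 3$, and the other parameters are fixed, the answer is $\Theta(r^{-\max\{7/2,\,2q/(q-1)\}})$. The answer is the same for analytic objectives with dimension-free bounds on all derivatives. Here, as in ROAR-Fed, smoothness bounds apply to the local objective and not to each sample loss. Thus, under bounded variance alone, even analyticity does not improve the exponent $4$. With $7/3$ moments, a Lipschitz Hessian improves it to $7/2$, and neither bounded noise nor analyticity improves it further.
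\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a shared model from updates that clients compute on their own data. In over-the-air FL (OTA-FL) \cite{amiri}, the clients transmit analog updates simultaneously and the channel adds them. Each client must compensate for its own channel, so a weak link limits the size of the update that it can send.

One response is to exchange computation for power. In \cite{yang,charles}, a client divides its model change by the number of local steps, and searches for a number of steps at which this normalized update satisfies the power constraint. Mao and Yener \cite{roar} combine the rule with a reconfigurable intelligent surface (RIS). Their algorithm, ROAR-Fed, steers the RIS toward the client that took the most local steps in the previous round. Its convergence bound covers non-convex objectives with Lipschitz gradients and bounded gradient variance. The channel noise term of that bound decreases when the server raises its scaling factor, which in turn tightens every client's constraint. How far the bound can be improved in this way depends on how many local steps a given constraint costs. Since many training losses are analytic, one may hope that smoothness makes this cost much smaller than the assumptions of \cite{roar} suggest.

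The normalized update is an average of stochastic gradients, so results on SGD give partial answers. Let $r$ be the permitted norm of this average. The analysis of \cite{ghadimi} implies that $O(r^{-4})$ steps suffice, and related bounds on the distance traveled appear in \cite{daneshmand,wu}. The closest lower bounds are those of Drori and Shamir \cite[Thms.~2 and 3]{drori}: $\Omega(r^{-4})$ for Lipschitz gradients and $\Omega(r^{-3})$ for Lipschitz Hessians. In the other direction, Fang, Lin and Zhang \cite{fang} show that, with a Lipschitz Hessian and almost surely bounded noise, an average over a suitable window of SGD iterates is $r$-stationary after $\tilde O(r^{-7/2})$ steps. Other algorithms need only bounded variance. They find an $r$-stationary point in $O(r^{-7/2})$ steps when the Hessian is Lipschitz \cite{cutkosky}, and in $\tilde O(r^{-3-1/p})$ steps when the $p$-th derivative is Lipschitz \cite{he}. This suggests that the exponent for local SGD might also fall toward $3$ with increasing smoothness.

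In this paper, we show that it does not. We use units in which the gradient and Hessian are $1$-Lipschitz. Let $\Delta\ge1$ bound the initial optimality gap, and let $\sigma^q$ bound the $q$-th moment of the noise, $2\le q\le3$. For small $r$ and unrestricted dimension, the worst-case number of steps under the best deterministic schedule in $(0,1]$ is
\begin{equation*}
\Theta\Big(\Delta\big[r^{-2}+\sigma^2r^{-7/2}+(\sigma/r^2)^{q/(q-1)}\big]\Big),
\end{equation*}
whether or not the objective is required to be analytic. For the averaged gradient and deterministic schedules, this raises the $\Omega(r^{-3})$ bound of \cite{drori} to $\Omega(r^{-7/2})$, with bounded noise and on a much smaller class of objectives. The matching upper bound has no logarithmic factor, and $7/3$ is exactly the number of moments needed for the exponent $7/2$.

Several ingredients are borrowed. Sending the noise of each step into fresh coordinates is due to \cite{drori}, and rare large noise is used for lower bounds in \cite{arjevani}. Our first example uses the avoided crossing matrix of \cite{zener}, and our second is a ratchet in the sense of \cite{reimann}. Comparing an average of gradients with the gradient at an average appears in \cite{fang,cutkosky}. The new steps are to aim the noise along the stable directions of the avoided crossings, and to choose an averaging window from the entire SGD path.

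\section{System Model}

\subsection{Federated Learning Model}

We consider one client in one round, and omit both indices. The local objective $F:\R^d\to\R$ is the average of sample losses $F(\cdot,\xi)$ over a finite data set. Starting from the global model $\w_0$, the client computes
\begin{equation}
\w_{k+1}=\w_k-\gamma_k\nabla F(\w_k,\xi_k),
\end{equation}
where the samples $\xi_k$ are independent and uniform, and the schedule $\gamma_k\in(0,1]$ is deterministic. Its normalized update after $k$ steps is
\begin{equation}
\gb_k=\frac{\w_0-\w_k}{S_k},\qquad S_k=\sum_{j<k}\gamma_j .
\end{equation}
We call $\zb_k=-\gamma_k(\nabla F(\w_k,\xi_k)-\nabla F(\w_k))$ the \emph{kick} at step $k$. An \emph{instance} consists of a dimension, a data set with its losses, and a starting point.

\begin{assum}[Lipschitz Gradient and Hessian]\label{a1}
The maps $\nabla F$ and $\nabla^2F$ are $1$-Lipschitz, and $F(\w_0)-\inf F\le\Delta$, where $\Delta\ge1$.
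\end{assum}

\begin{assum}[Bounded $q$-th Moment]\label{a2}
For given $q\in[2,3]$ and $\sigma>0$, we have $\E\|\nabla F(\w,\xi)-\nabla F(\w)\|^q\le\sigma^q$ for all $\w$.
\end{assum}

\begin{assum}[Analytic Objective]\label{a3}
For all $\w$, we have $\|\nabla F(\w)\|\le1$ and $\|\nabla^pF(\w)\|\le(p-2)!$ for every $p\ge2$.
\end{assum}

Here $\|\nabla^pF\|$ is the largest absolute $p$-th derivative along a unit vector. It equals the operator norm, because the tensor is symmetric. General Lipschitz constants $L$ and $L_2$ for the gradient and Hessian reduce to Assumption~\ref{a1} when length is measured in units of $L/L_2$ and loss in units of $L^3/L_2^2$. The condition $\gamma_k\le1$ is then the step size condition of \cite{roar}, and $q=2$ is its variance assumption. Assumption~\ref{a3} is used only to strengthen the lower bounds. An instance satisfying Assumptions~\ref{a1}--\ref{a3} also satisfies all three assumptions of \cite{roar}, with $L=1$ and $G^2=1+\sigma^2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

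\subsection{RIS-Assisted Communication Model}

Let $\hat h=\hat h_{UB}+\hat{\mathbf h}_R^H\boldsymbol\theta$ be the estimated channel. Here $\hat h_{UB}$ is the direct link, $\hat{\mathbf h}_R\in\mathbb C^N$ is the cascaded link, and $\boldsymbol\theta$ contains the $N$ unit-modulus RIS coefficients. Let $\alpha$ be the client's weight, $\beta$ the server's scaling factor and $\eta$ the nominal learning rate. The client transmits
\begin{equation}\label{signal}
\mathbf x=-\frac{\eta\beta\alpha}{\hat h}\,\gb_k .
\end{equation}
For $\gamma_k\equiv\eta$, this is exactly the ROAR-Fed signal $\beta\alpha(\w_k-\w_0)/(k\hat h)$. Other schedules give the client additional freedom. The power constraint $\E\|\mathbf x\|^2\le P$ becomes
\begin{equation}\label{power}
\E\|\gb_k\|^2\le r^2,\qquad r=\frac{\sqrt P\,|\hat h|}{\eta\beta\alpha}.
\end{equation}
For a class of instances, let $\tau^*(r)$ be the least $\tau$ for which some schedule has the following property: on every instance in the class, \eqref{power} holds for some $1\le k\le\tau$.

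\section{Joint Loss and Noise Design}

In this section, we construct instances on which SGD keeps moving in a fixed direction. Short steps descend a shallow slope, which uses up the gap $\Delta$. Long steps carry enough noise to drive the iterate forward without any such cost. The two constructions have the thresholds
\begin{equation}
\gamma_A=\frac{r^{3/2}}{\sigma^2},\qquad \gamma_B=\Big(\frac{r^2}{\sigma^q}\Big)^{1/(q-1)} .
\end{equation}

\begin{theorem}[Hard Analytic Instances]\label{lower}
There are absolute constants $r_0,C_1>0$ with the following property. Let $0<r\le r_0$ and $\gamma_*\in\{\gamma_A,\gamma_B\}$. Suppose that the schedule $\gamma_0,\dots,\gamma_{\tau-1}$ satisfies
\begin{equation}\label{weak}
W:=\sum_{k:\ \gamma_k<C_1\gamma_*}\gamma_k\le\frac{\Delta}{256r^2}.
\end{equation}
Then there is an instance satisfying Assumptions~\ref{a1}--\ref{a3} for which
\begin{equation}\label{fail}
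\|\gb_k\|\ge\tfrac32r\quad\text{for all }1\le k\le\tau,
\end{equation}
in the following sense.
\begin{enumerate}
\item[(a)] If $\gamma_*=\gamma_A$, then \eqref{fail} holds on every sample path, the gradient noise always has norm at most $\sigma$, and $d=2\tau+2$.
\item[(b)] If $\gamma_*=\gamma_B$, then \eqref{fail} holds with probability at least $0.95$, and $d=3$.
\end{enumerate}
\end{theorem}

Since \eqref{fail} concerns all $k$ at once, it also applies to a client that selects $k$ after seeing the whole path. This includes the search under an instantaneous power constraint in \cite{yang}. The next three subsections prove the theorem.

\subsection{Common Structure}

Call step $k$ \emph{long} if $\gamma_k\ge C_1\gamma_*$. Put $S_*=\Delta/(64r^2)$, so that $W\le S_*/4$. Both instances start at $\w_0=\mathbf 0$ and have the form
\begin{equation}
F(z,x,\y)=V(z)+c_0M(x,\y),\qquad V(z)=-\frac\Delta2\tanh\frac{8rz}{\Delta},
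\end{equation}
where $z,x\in\R$. Kicks act only on $\y$.

\emph{Regularity.} Each function $M$ below is entire. For an absolute constant $C_0\ge1$, it satisfies
\begin{equation}\label{disc}
|M(\ub+t\e)|\le C_0\quad\text{for real }\ub,\text{ real unit }\e,\text{ and complex }|t|\le2.
\end{equation}
Cauchy's estimate gives $\|\nabla^pM\|\le C_0\,p!\,2^{-p}$, which is at most $C_0(p-2)!$ for $p\ge2$. We set $c_0=1/(10C_0)$. For $r\le1/32$, we have $|V'|\le8r$ on the strip $|\operatorname{Im}z|\le2$. Hence $|V^{(p)}|\le8r(p-1)!\,2^{1-p}\le4r(p-2)!$ on $\R$ for $p\ge2$. Also, $F(\w_0)-\inf F\le\Delta/2+1/5\le\Delta$. Assumptions~\ref{a1} and \ref{a3} follow.

\emph{The slope.} The coordinate $z_k$ is deterministic and strictly increasing, and $z_k\le4rS_k$. While $S_k\le S_*$, we have $-V'(z_k)\ge4r/\cosh^2(1/2)\ge3r$. Thus $z_n\ge3rS_n$ whenever $S_n\le S_*$. It remains to ensure that
\begin{equation}\label{goal}
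x_n\ge\tfrac32rS_n\quad\text{whenever }S_n>S_*.
\end{equation}
The coordinates $(x,\y)$ take gradient steps on $M$ of size $\epsilon_k=c_0\gamma_k\le1/10$. We write $t_k=c_0S_k$.

\emph{The data set.} At each point $\w'$ reachable at a time $k<\tau$, we will prescribe gradient noise $X\e$. Here $\e$ is a unit vector, and $X$ is a mean-zero scalar with finitely many values, rational probabilities and $\E|X|^q\le(\sigma/2)^q$. There are finitely many reachable points, and the coordinate $z$ of each determines $k$.

Choose disjoint balls around these points. On the ball around $\w'$, take the bump $\langle\e,\w-\w'\rangle\chi(\|\w-\w'\|)$. The cutoff $\chi$ is smooth, takes values in $[0,1]$, equals $1$ near zero, vanishes near the boundary, and satisfies $|t\chi'(t)|\le1$. The gradient of the bump is $\e$ at $\w'$ and has norm at most $2$ everywhere. Let the size of the data set be a common denominator of all the probabilities, and realize each $X$ as a function of the sample $\xi$. Define $F(\cdot,\xi)$ as $F$ plus the sum of the bumps, each multiplied by its $X(\xi)$. These losses average to $F$, produce the prescribed noise, and satisfy Assumption~\ref{a2}. If $|X|\le\sigma/2$ at every reachable point, the noise has norm at most $\sigma$ everywhere.

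\subsection{Design with Bounded Noise}

A kick in a direction of curvature $\lambda(x)>0$ pushes $x$ toward smaller values of $\lambda$. For the exponent $7/2$, we want $\lambda$ to be of order $\sqrt r$ while its slope is of order $-1$. A scalar function with bounded second derivative would then become negative, and the kick would grow. An eigenvalue of a smooth matrix, however, can turn around sharply and remain positive. The matrix also has a negative eigenvalue, which the kicks must avoid.

Define
\begin{equation}
b=\sqrt{345600\,r/c_0},\qquad \Theta=\frac{b^3}{300},\qquad \Lambda=\frac1{12b},
\end{equation}
so that $c_0\Theta\Lambda/24=4r$. Take $r_0$ small enough that $b\le1/10$ and $\Lambda/c_0+1\le S_*/4$. The matrix
\begin{equation}
H(s)=\begin{pmatrix}-s&b\\ b&s\end{pmatrix},\qquad |s|\le1,
\end{equation}
has eigenvalues $\pm\lambda$, where $\lambda=\sqrt{s^2+b^2}\in[b,2]$. The eigenvector for $+\lambda$ is $\e(s)=(\cos\omega(s),\sin\omega(s))$, where
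\begin{equation}\label{angle}
0<\omega(s)<\frac\pi2,\qquad \cos2\omega(s)=-\frac s\lambda,\qquad \omega'(s)=\frac{b}{2\lambda^2}\le\frac1{2b}.
\end{equation}
Let $\y=(\y_0,\dots,\y_{\tau-1})$, with blocks $\y_j\in\R^2$. For real centers $\ell_j$ to be chosen, put
\begin{equation}
M(x,\y)=\frac12e^{-\|\y\|^2}\sum_j\y_j^{T}H\big(\sin(x-\ell_j)\big)\y_j .
\end{equation}
On the discs in \eqref{disc}, its modulus is at most $\frac52(\|\y\|+2)^2e^{-\|\y\|^2+4\|\y\|+4}$. This is bounded independently of $\y$, $\tau$ and the centers, so \eqref{disc} holds. The derivatives are
\begin{align}
\nabla_{\y_j}M&=\big[e^{-\|\y\|^2}H(\sin(x-\ell_j))-2MI\big]\y_j,\label{dy}\\
-\partial_xM&=\tfrac12e^{-\|\y\|^2}\sum_j\cos(x-\ell_j)\,(y_{j,1}^2-y_{j,2}^2).\label{dx}
\end{align}
Step $j$ will kick block $j$ along a fixed direction, with a uniform random sign. The squared length of the kick is $m_j=\Theta\epsilon_j$ if the step is long, and $m_j=0$ otherwise. On a long step, the gradient noise has norm $\sqrt{c_0\Theta/\gamma_j}$. This is at most $\sigma/2$ for a large absolute $C_1$, because $\Theta\le Cr^{3/2}$.

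\emph{Step 1: Directions from a forecast.} A \emph{forecast} is a sequence $(\varphi_k,\rho_k,M_k)_{k<\tau}$ in the box
\begin{equation}\label{box}
|\varphi_k|\le b^2/100,\qquad 1/2\le\rho_k\le1,\qquad |M_k|\le b/100 .
\end{equation}
It predicts the values of $(-\partial_xM,\,e^{-\|\y\|^2},\,M)$ along the path. Given a forecast, define
\begin{gather*}
x_k=\sum_{i<k}\epsilon_i\varphi_i,\qquad \ell_j=x_{j+1}+b,\qquad s_j^k=\sin(x_k-\ell_j),\\
A_j^k=I-\epsilon_k\big(\rho_kH(s_j^k)-2M_kI\big).
\end{gather*}
The eigenvalues of $A_j^k$ are $1-\mu+\nu$ along $\e(s_j^k)$ and $1+\mu+\nu$ in the perpendicular direction, where
\begin{equation}
\mu=\epsilon_k\rho_k\lambda\in[\epsilon_kb/2,\,1/5],\qquad \nu=2\epsilon_kM_k,\qquad |\nu|\le\mu/25 .
\end{equation}
Both eigenvalues are positive. We can therefore define $\y_j^k$ for $j<k\le\tau$ backward in time: start from $\e(s_j^\tau)$ at $k=\tau$, impose $\y_j^{k+1}=A_j^k\y_j^k$, and scale by a nonnegative factor so that $\|\y_j^{j+1}\|^2=m_j$. Put $\y_j^k=\mathbf 0$ for $k\le j$. All these vectors depend continuously on the forecast.

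\emph{Step 2: Every block decays.} We claim that each nonzero $\y_j^k$ makes an angle of at most $1/10$ with $\e(s_j^k)$. This is true for $k=\tau$. Suppose that it holds at $k+1$. By \eqref{angle} and \eqref{box}, the eigenvector turns by at most $\epsilon_kb/200\le\mu/100$ between times $k$ and $k+1$. The tangent of the angle between $\y_j^{k+1}$ and $\e(s_j^k)$ is thus at most
\begin{equation*}
\tan(1/10)+\mu/50\le(1+\mu/5)\tan(1/10).
\end{equation*}
Applying $(A_j^k)^{-1}$ multiplies this tangent by $(1-\mu+\nu)/(1+\mu+\nu)\le1-\mu$. This proves the claim.

If $\psi$ is the angle at time $k$, then
\begin{equation}\label{ratio}
\frac{\|\y_j^{k+1}\|^2}{\|\y_j^k\|^2}=(1+\nu)^2+\mu^2-2\mu(1+\nu)\cos2\psi\in[1-3\mu,\,1-\mu],
\end{equation}
since $\cos2\psi\ge0.98$. Define the \emph{age} of block $j<k$ as $a_j^k=b(t_k-t_{j+1})$. By \eqref{ratio}, $\|\y_j^k\|^2\le\Theta\epsilon_je^{-a_j^k/2}$. Comparison with an integral gives, for every $a\ge0$,
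\begin{equation}\label{tail}
\sum_{j<k:\ a_j^k\ge a}\|\y_j^k\|^2\le\Theta e^{b/20}\int_{a/b}^\infty e^{-bt/2}\,dt\le\frac{3\Theta}{b}e^{-a/2}=\frac{b^2}{100}e^{-a/2}.
\end{equation}

\emph{Step 3: A correct forecast exists.} Map a forecast to the values of $(-\partial_xM,\,e^{-\|\y\|^2},\,M)$ at the points $(x_k,\y^k)$, using the centers that the forecast defines. This map is continuous. By \eqref{tail}, $\|\y^k\|^2\le b^2/100$. Since $|\partial_xM|\le\|\y\|^2/2$ and $|M|\le\|\y\|^2$, the map sends the box \eqref{box} into itself. Brouwer's theorem gives a fixed point.

Use the centers of this fixed point, and let the kick at step $j$ be $\pm\y_j^{j+1}$ in block $j$. We claim that at time $k$, SGD has $x$-coordinate $x_k$ and blocks $\pm\y_j^k$. Suppose that this is true at time $k$. The three forecast quantities are even in each block, so their actual values agree with the forecast. By \eqref{dy}, the next gradient step multiplies block $j$ by $A_j^k$, and it adds $\epsilon_k\varphi_k$ to $x$. The kick then creates block $k$. The claim follows by induction, on every sample path.

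\emph{Step 4: The iterate moves forward.} Consider a block of age at most $25$. By \eqref{box}, $|x_k-x_{j+1}|\le b/4$. Consequently,
\begin{equation*}
0.7b\le-s_j^k\le1.25b,\qquad \lambda\le2b,\qquad \cos(x_k-\ell_j)\ge0.99,\qquad \cos2\omega(s_j^k)\ge0.57 .
\end{equation*}
Step 2 gives $y_{j,1}^2-y_{j,2}^2\ge(0.57-0.2)\|\y_j^k\|^2$. The block therefore contributes at least $\|\y_j^k\|^2/12$ to \eqref{dx}. If its age is at most $1/12$, then \eqref{ratio} and $\lambda\le2b$ also give $\|\y_j^k\|^2\ge m_j(1-6a_j^k)\ge m_j/2$.

Let $Y_k$ be the sum of $\epsilon_j$ over long steps $j<k$ with $t_k-t_{j+1}\le\Lambda$. Bounding the blocks older than $25$ by \eqref{tail}, we obtain
\begin{equation}\label{force}
\varphi_k\ge\frac{\Theta Y_k}{24}-\frac{3\Theta}{2b}e^{-25/2}\ge\frac{\Theta\Lambda}{24}\Big(\frac{Y_k}{\Lambda}-\frac1{100}\Big).
\end{equation}
A long step $j$ with $t_{j+1}\le t_n-\Lambda$ is counted in $Y_k$ for indices $k<n$ whose sizes $\epsilon_k$ sum to at least $\Lambda$. Such steps $j$ have total size at least $t_n-\Lambda-c_0-c_0W$. Hence $\sum_{k<n}\epsilon_kY_k\ge\Lambda(t_n-\Lambda-c_0-c_0W)$. Multiplying \eqref{force} by $\epsilon_k$ and summing gives
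\begin{equation}
x_n\ge4r\big(0.99S_n-\Lambda/c_0-1-W\big)\ge4r\big(0.99S_n-S_*/2\big).
\end{equation}
This implies \eqref{goal} and proves Theorem~\ref{lower}(a).

\subsection{Design with Heavy-Tailed Noise}

Now let $y$ be a scalar. Put $a=64r/c_0$, which is at most $1$ for small $r_0$, and define
\begin{equation}
M(x,y)=-\sin\vartheta,\qquad \vartheta=ax-\tfrac13(y-\sin y).
\end{equation}
On the discs in \eqref{disc}, $|\operatorname{Im}\vartheta|\le4$, so \eqref{disc} holds. At $y\in2\pi\mathbb Z$, we have $\partial_yM=0$. A gradient step there leaves $y$ unchanged, adds $\epsilon_ka\cos\vartheta_k$ to $x$, and adds $\epsilon_ka^2\cos\vartheta_k$ to $\vartheta$. We represent $\vartheta$ modulo $2\pi$ in $(-\pi,\pi]$.

Call step $k$ \emph{armed} if it is long and $\vartheta_k\ge\pi/3$. Fix rational numbers $p_k\in[a^2\epsilon_k,2a^2\epsilon_k]$. An armed step kicks $y$ by $2\pi$ with probability $2p_k/3$, and by $-4\pi$ with probability $p_k/3$. There are no other kicks. The noise has mean zero, and for a large absolute $C_1$ its $q$-th moment is at most
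\begin{equation*}
p_k(4\pi/\gamma_k)^q\le Cr^2\gamma_k^{1-q}\le(\sigma/2)^q .
\end{equation*}

Both kicks lower $\vartheta$ by $2\pi/3$ modulo $2\pi$. Gradient steps cannot cross $\pi/2$, because $\cos\vartheta\le\pi/2-\vartheta$ for $\vartheta\le\pi/2$. By induction, $y_k\in2\pi\mathbb Z$ and $\vartheta_k\in[-\pi/3,\pi/2]$, so $x_k$ is nondecreasing.

Among the first $n$ steps, let $K_n$ be the number of kicks. Let $t_n'$ be the sum of $\epsilon_k$ over steps with $\vartheta_k<\pi/3$, and let $t_n''$ be the sum over armed steps. Then
\begin{equation}\label{count}
t_n'+t_n''\ge c_0(S_n-W),\qquad 2ax_n\ge a^2t_n',\qquad ax_n=\vartheta_n+\tfrac{2\pi}3K_n\ge2K_n-2 .
\end{equation}
Since $1-p+p/e\le e^{-p/2}$, the process $\exp(a^2t_n''/2-K_n)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-3}>0.95$, we have $K_n\ge a^2t_n''/2-3$ for all $n$. On this event, \eqref{count} gives $3ax_n\ge a^2c_0(S_n-W)-8$. Equivalently,
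\begin{equation}
x_n\ge\frac{64r}{3}\Big(S_n-W-\frac{c_0}{512r^2}\Big)\ge\frac{64r}3\Big(S_n-\frac{S_*}2\Big).
\end{equation}
This implies \eqref{goal} and completes the proof of Theorem~\ref{lower}. \hfill$\square$

\section{Complexity Analysis}

We next show that a constant step size matches both constructions, without Assumption~\ref{a3}.

\begin{theorem}[Size of the Normalized Update]\label{upper}
Under Assumptions~\ref{a1} and \ref{a2}, if $\gamma_k\equiv\gamma\le1/100$ and $\gamma\tau\ge1$, then
\begin{equation}
\min_{\tau/2<k\le\tau}\E\|\gb_k\|^2\le C\bigg(\underbrace{\frac{\Delta}{\gamma\tau}}_{\text{initial gap}}+\underbrace{(\gamma\sigma^2)^{4/3}}_{\text{small kicks}}+\underbrace{\gamma^{q-1}\sigma^q}_{\text{large kicks}}\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Psi(\vb)=\int_0^{\|\vb\|}\min\{s^2,s\}\,ds$, so that $\nabla\Psi(\vb)=\min\{\|\vb\|,1\}\vb$. Drive a second process with the same kicks:
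\begin{equation}
\vb_0=\mathbf 0,\qquad \vb_{k+1}=\vb_k-\gamma\nabla\Psi(\vb_k)+\zb_k,\qquad \Ec=\sum_{k=0}^\tau\|\nabla\Psi(\vb_k)\|^2 .
\end{equation}
We will prove
\begin{gather}
\E\,\Ec\le4(\tau+1)\big[(\gamma\sigma^2)^{4/3}+\gamma^{q-1}\sigma^q\big],\label{noise}\\
\frac1\tau\sum_{k=1}^\tau\|\w_k-\w_0\|^2\le C\tau(\gamma\Delta+\gamma^2\Ec)\quad\text{on every sample path}.\label{path}
\end{gather}
The theorem follows by taking expectations in \eqref{path} and keeping the terms with $k>\tau/2$.

\emph{Step 1: The comparison process.} On the ball of radius $R$ about the origin, $\nabla\Psi$ is $2\min\{R,1\}$-Lipschitz. A gradient step does not increase $\|\vb\|$, and it lowers $\Psi$ by at least $\frac\gamma2\|\nabla\Psi(\vb)\|^2$. The kick then adds a mean-zero linear term and a remainder of at most
\begin{equation*}
\min\{\|\vb_k\|+\|\zb_k\|,1\}\|\zb_k\|^2\le\|\nabla\Psi(\vb_k)\|^{1/2}\|\zb_k\|^2+\|\zb_k\|^q .
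\end{equation*}
Conditionally on the past, $\E\|\zb_k\|^2\le\gamma^2\sigma^2$ and $\E\|\zb_k\|^q\le\gamma^q\sigma^q$. Young's inequality $\gamma\sigma^2s^{1/2}\le s^2/4+(\gamma\sigma^2)^{4/3}$ now gives
\begin{equation*}
\E\Psi(\vb_{k+1})\le\E\Psi(\vb_k)-\frac\gamma4\E\|\nabla\Psi(\vb_k)\|^2+\gamma\big[(\gamma\sigma^2)^{4/3}+\gamma^{q-1}\sigma^q\big].
\end{equation*}
Summing over $0\le k\le\tau$ proves \eqref{noise}. The rest of the proof concerns one fixed path.

\emph{Step 2: An averaging window.} Put $\kappa=1/100$ and $n_*=\kappa/\gamma\ge1$. Given real window lengths $n_0,\dots,n_\tau\in[n_*,n_*+\kappa\tau]$, define
\begin{gather*}
\wb_{-1}=\w_0,\qquad \ub_k=\frac{\w_k-\wb_{k-1}}{n_k},\qquad \wb_k=\wb_{k-1}+\ub_k,\\
U_0=1,\qquad U_k=\Big(1-\frac{2\kappa}{n_k}\Big)U_{k-1}+n_k\|\ub_k\|^2,\qquad \hat n_k=n_*\max\{1,U_k^{-1/2}\}.
\end{gather*}
The backward recursion $n_\tau'=n_*$, $n_k'=\min\{\hat n_k,n_{k+1}'+\kappa\}$ defines a continuous map of the cube of window lengths into itself. By Brouwer's theorem, we may fix lengths with $n'=n$. Then $n_0=n_\tau=n_*$, and $n_k\le\hat n_k$ for all $k$.

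Call $k<\tau$ \emph{tight} if $n_k=\hat n_k$. If $k$ is not tight, then $n_{k+1}=n_k-\kappa$. If it is tight, the recursion for $U$ gives $n_{k+1}\le n_k(1-2\kappa/n_{k+1})^{-1/2}$, that is, $n_{k+1}(n_{k+1}-2\kappa)\le n_k^2$. In both cases,
\begin{equation}\label{slow}
-\kappa\le n_{k+1}-n_k\le2\kappa .
\end{equation}
Set $Z^2=1/n_*+\sum_{k=1}^\tau\|\ub_k\|^2$. By \eqref{slow},
\begin{equation*}
\frac{n_k-2\kappa}{n_k^2}\le\frac1{n_k+2\kappa}\le\frac1{n_{k-1}+\kappa}\le\frac1{n_{k-1}}-\frac{\kappa}{2n_{k-1}^2}.
\end{equation*}
Dividing the recursion for $U_k$ by $n_k$ and summing therefore yields
\begin{equation}\label{sumU}
\sum_{k<\tau}U_k/n_k^2\le200Z^2 .
\end{equation}
By convexity of $n\mapsto n^{-3}$,
\begin{equation*}
0=\sum_{k<\tau}\big(n_{k+1}^{-3}-n_k^{-3}\big)\ge3\kappa\sum_{k\text{ not tight}}n_k^{-4}-6\kappa\sum_{k\text{ tight}}n_k^{-4}.
\end{equation*}
Index $0$ is tight and $n_\tau=n_0$. Every tight index satisfies $n_k^{-2}\le U_k/n_*^2$. Hence
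\begin{equation}\label{sumn}
\sum_{k\le\tau}n_k^{-4}\le4\sum_{k\text{ tight}}n_k^{-4}\le800Z^2/n_*^2 .
\end{equation}

\emph{Step 3: Averaged gradients.} Write $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence indexed by $0\le k<\tau$. Define the averaging operator $\A$ by
\begin{equation*}
(\A a)_{-1}=0,\qquad n_k(\A a)_k=(n_k-1)(\A a)_{k-1}+a_k .
\end{equation*}
For a nonnegative sequence $a$, summing this recursion and using \eqref{slow} gives $\sum_k(\A a)_k\le2\sum_ka_k$. The weights in $(\A a)_k$ are nonnegative and sum to $1-\pi_k$, where $\pi_k=\prod_{j\le k}(1-1/n_j)$. Jensen's inequality thus gives $\|\A\mathbf a\|_2\le2\|\mathbf a\|_2$ for vector sequences. Taking $a=(n_0-1,0,0,\dots)$ also gives $\sum_k\pi_k\le2n_*$.

Let $\g_k=\nabla F(\w_k)$. The point $\wb_k=(\A\w)_k+\pi_k\w_0$ is the mean of a probability distribution on the iterates. Its variance satisfies $D_0=0$ and $D_k=(1-1/n_k)D_{k-1}+(n_k-1)\|\ub_k\|^2$, so $D_k\le U_k$. Put
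\begin{equation*}
\boldsymbol\delta_k=\nabla F(\wb_k)-(\A\g)_k-\pi_k\g_0 .
\end{equation*}
The Lipschitz gradient gives $\|\boldsymbol\delta_k\|\le\sqrt{D_k}$. The Lipschitz Hessian gives $\|\boldsymbol\delta_k\|\le D_k/2$, because the linear Taylor term has mean zero. Thus
\begin{equation*}
\|\boldsymbol\delta_k\|\le\min\{\sqrt{U_k},U_k\}=n_*\sqrt{U_k}/\hat n_k\le n_*\sqrt{U_k}/n_k .
\end{equation*}
Using \eqref{sumU} and $\|\g_0\|^2\le2\Delta$, we obtain
\begin{equation}\label{errs}
\gamma\|\boldsymbol\delta\|_2\le0.15Z,\qquad \gamma\|\pi\g_0\|_2\le\sqrt{\gamma\Delta}.
\end{equation}

\emph{Step 4: The average nearly follows gradient descent.} Let $\ut_k=\ub_k-\vb_k/n_k$, so that $\ut_0=\mathbf 0$ and $\w_k-\vb_k=\wb_{k-1}+n_k\ut_k$. When we subtract consecutive identities, the kicks cancel and we get
\begin{gather*}
n_k\ut_{k+1}=(n_k-1)\ut_k-\gamma\g_k+\mathbf a_k,\\
\mathbf a_k=\gamma\nabla\Psi(\vb_k)-\vb_k/n_k-(n_{k+1}-n_k)\ut_{k+1}.
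\end{gather*}
Hence $\ut_{k+1}=(\A(\mathbf a-\gamma\g))_k$, which means that
\begin{equation}\label{approx}
\ub_{k+1}=-\gamma\nabla F(\wb_k)+\mathbf R_k,\qquad \mathbf R_k=\frac{\vb_{k+1}}{n_{k+1}}+(\A\mathbf a)_k+\gamma\pi_k\g_0+\gamma\boldsymbol\delta_k .
\end{equation}
Put $B^2=\sum_{k\le\tau}\|\vb_k\|^2/n_k^2$. By \eqref{slow}, $\|\mathbf a\|_2\le\gamma\sqrt\Ec+B+2\kappa(Z+B)$. Together with \eqref{errs}, this gives
\begin{equation*}
\|\mathbf R\|_2\le Z/5+4B+2\gamma\sqrt\Ec+\sqrt{\gamma\Delta}.
\end{equation*}
Now $\|\vb_k\|^2$ equals $\|\nabla\Psi(\vb_k)\|^2$ if $\|\vb_k\|\ge1$, and equals $\|\nabla\Psi(\vb_k)\|$ otherwise. Use $n_k\ge n_*$ for the first group of indices, and Cauchy--Schwarz with \eqref{sumn} for the second. This gives
\begin{equation*}
B^2\le\Ec/n_*^2+29Z\sqrt\Ec/n_* .
\end{equation*}
Since $1/n_*=100\gamma$, we have $4B\le Z/20+C\gamma\sqrt\Ec$. Therefore
\begin{equation}\label{Rbound}
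\|\mathbf R\|_2\le Z/4+C\sqrt{\gamma\Delta+\gamma^2\Ec}.
\end{equation}

\emph{Step 5: Descent.} Assumption~\ref{a1} and \eqref{approx} imply
\begin{equation*}
-\gamma\Delta\le\gamma\big(F(\wb_\tau)-F(\wb_0)\big)\le\sum_{k<\tau}\Big(\langle\mathbf R_k,\ub_{k+1}\rangle-\big(1-\tfrac\gamma2\big)\|\ub_{k+1}\|^2\Big).
\end{equation*}
As $\Delta\ge1$, it follows that $Z^2/2\le51\gamma\Delta+Z\|\mathbf R\|_2$. By \eqref{Rbound}, $Z^2\le C(\gamma\Delta+\gamma^2\Ec)$. Finally, $\|\w_k-\w_0\|\le\sqrt\tau Z+n_k\|\ub_k\|$, and $n_k\le\tau$ because $\gamma\tau\ge1$. The left side of \eqref{path} is thus at most $4\tau Z^2$, which proves \eqref{path}.
\end{proof}

The three terms of Theorem~\ref{upper} correspond to the slope, the avoided crossings and the ratchet of Section~III. Combining the two theorems gives the main result.

\begin{corollary}[Number of Local Steps]\label{law}
Let $0<r\le r_0$. For the class defined by Assumptions~\ref{a1}--\ref{a2}, and also for the class defined by Assumptions~\ref{a1}--\ref{a3},
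\begin{equation}
\tau^*(r)=\Theta\bigg(\frac{\Delta}{r^2}+\frac{\Delta\sigma^2}{r^{7/2}}+\Delta\Big(\frac{\sigma}{r^2}\Big)^{q/(q-1)}\bigg),
\end{equation}
with absolute implied constants. If the noise is instead required to have norm at most $\sigma$, the same holds without the last term.
\end{corollary}

\begin{proof}
Put $\bar\gamma=\min\{1,\gamma_A,\gamma_B\}$. The stated expression is of order $\Delta/(r^2\bar\gamma)$. For the upper bound, apply Theorem~\ref{upper} with $\gamma=c\bar\gamma$ and $\tau=\lceil C\Delta/(r^2\gamma)\rceil$.

For the lower bound, take $\gamma_*=\min\{\gamma_A,\gamma_B\}$. Every schedule has $W\le\tau\min\{1,C_1\gamma_*\}$, so \eqref{weak} holds if $\tau\le c\Delta/(r^2\bar\gamma)$. Theorem~\ref{lower} then gives $\E\|\gb_k\|^2\ge0.95\cdot\frac94r^2>r^2$ for every $k\le\tau$.

For bounded noise, use Theorem~\ref{lower}(a) and the upper bound with $q=3$. The last term is then absorbed by the first two, because $\sigma^{3/2}r^{-3}\le(\sigma^2r^{-7/2})^{3/4}(r^{-2})^{1/4}$ for $r\le1$.
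\end{proof}

For fixed $\sigma$ and $\Delta$, the exponent of $1/r$ is $\max\{7/2,\,2q/(q-1)\}$. It equals $4$ under the variance assumption of \cite{roar}, decreases until $q=7/3$, and is constant from there on. The RIS enters only through $|\hat h|\le|\hat h_{UB}|+\|\hat{\mathbf h}_R\|_1$, with equality when all paths are aligned. For a blocked direct link and $N$ elements of equal gain, the best phases give $r\propto N\sqrt P$. As long as $r\le r_0$, the worst-case computation under these phases is therefore of order $(N\sqrt P)^{-4}$ for $q=2$, and of order $(N\sqrt P)^{-7/2}$ for $q\ge7/3$.

We finally specialize to ROAR-Fed itself, where the local step size equals $\eta$.

\begin{corollary}[Fixed Learning Rate]\label{fixed}
Let $\gamma_k\equiv\eta\le1/100$, and suppose that $\Phi:=(\eta\sigma^2)^{4/3}+\eta^{q-1}\sigma^q\le1$. If $r^2\ge C\Phi$, then one finite limit on the number of local steps suffices to meet \eqref{power} on all instances satisfying Assumptions~\ref{a1}--\ref{a2}. If $0<r^2\le c\Phi$, then no finite limit suffices, even under Assumption~\ref{a3}.
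\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{upper} with $\tau$ large. For the second, a small enough $c$ ensures that $r\le r_0$ and $\eta\ge C_1\min\{\gamma_A,\gamma_B\}$. Then $W=0$, and Theorem~\ref{lower} applies for every $\tau$.
\end{proof}

With receiver noise variance $\sigma_c^2$, the channel noise term of \cite[Thm.~1]{roar} is the average over rounds of $\sigma_c^2/(\eta\beta^2)$. By \eqref{power}, this quantity equals $\eta\sigma_c^2\alpha^2r^2/(P|\hat h|^2)$. Under the conditions of Corollary~\ref{fixed}, any $\beta$ that guarantees feasibility within a common step limit must keep it above $c\,\eta\sigma_c^2\alpha^2\Phi/(P|\hat h|^2)$ for every client. The largest of these bounds over the clients is attainable up to a constant factor.

\section{Conclusion}

We have determined the order of the worst-case local computation that the adaptive power control of ROAR-Fed requires under a tight power constraint, for objectives with Lipschitz gradient and Hessian. The exponent depends on the noise moments until $q=7/3$, and analyticity of the objective does not change it. The results concern the signal \eqref{signal}, produced by single-sample SGD with a deterministic schedule. They do not cover clipping, momentum or step sizes that depend on the observed gradients. The hard instances depend on the schedule, their sample losses are not uniformly smooth, and the constants have not been optimized. We leave open whether the exponent $7/2$ persists when the dimension is fixed and the objective is analytic, or when every sample loss satisfies Assumption~\ref{a3}.

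\end{document}
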